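# A Short Proof that Error Controlling Is Spectral Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error controlling (EC) method learns a sequential system from a data matrix $A$ by minimizing $\|C\|_F\|Q\|_F$ subject to $CAQ=I_d$. Thon and Jaeger (2015) proved that a truncated singular value decomposition of $A$ solves this problem, and so identified EC with spectral learning.

We prove their theorem in a few lines by choosing one orthonormal basis and applying the Cauchy–Schwarz inequality twice. No rearrangement, interlacing or majorization theorem is needed. The equality case of the same argument gives all minimizers, also when singular values are repeated, and shows that each of them yields a spectral model.

**Keywords:** observable operator models, multiplicity automata, error controlling, spectral learning algorithms, singular value decomposition

## 1. Introduction

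Multiplicity automata (Schützenberger, 1961), observable operator models (Jaeger, 2000) and predictive state representations (Littman et al., 2001) all express a function on words through products of matrices. Thon and Jaeger (2015) treat them together as sequential systems (SSs). In their framework, a learning algorithm compresses a matrix $A$ of estimated function values to a $d\times d$ matrix $CAQ$, and algorithms differ in their choice of the *characterizer* $C$ and the *indicator* $Q$. Spectral methods (Rosencrantz et al., 2004; Hsu et al., 2009) take these from a singular value decomposition (SVD) of $A$. The error controlling (EC) method of Zhao et al. (2009) chooses them to minimize an error bound.

Much of the article of Thon and Jaeger unifies known material, and none of its statements is labeled a theorem. We take as its main theorem their Proposition 39, which they single out as new and which has the longest proof. It says that the truncated SVD solves the EC optimization problem. Our contribution is a simpler proof of this result, under the same hypotheses.

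Section 2 gives the proof, determines all minimizers, and compares the argument with earlier ones. Section 3 draws the consequences for the learnt models. To keep the account self-contained, we also prove there the correctness of the learning equations and the equivalence of the EC iteration with the spectral method (their Propositions 33 and 38). The arguments for these two companion results are essentially known, and Section 2 does not depend on them.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $B^\dagger$ for the Moore–Penrose pseudoinverse of $B$. Recall that $\|B\|_F^2=\sum_k\|Bw_k\|^2$ for every orthonormal basis $\{w_k\}$ of the domain of $B$.

Throughout, $A\in\mathbb R^{m\times n}$ has rank $r\ge d\ge 1$, and we fix an SVD

$$A=\sum_{j=1}^r s_ju_jv_j^\top,\qquad s_1\ge\dots\ge s_r>0,$$

with orthonormal families $\{u_j\}$ and $\{v_j\}$. We put $s_{r+1}=0$. The corresponding *$d$-truncated SVD* is $A_d=U_dS_dV_d^\top$, where $U_d=(u_1,\dots,u_d)$, $V_d=(v_1,\dots,v_d)$ and $S_d=\operatorname{diag}(s_1,\dots,s_d)$.

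## 2. The EC Optimization Problem

Among all $C\in\mathbb R^{d\times m}$ and $Q\in\mathbb R^{n\times d}$ with $CAQ$ invertible, the EC method seeks to minimize $\|C\|_F\|Q(CAQ)^{-1}\|_F$. Absorbing the inverse into $Q$ turns this into the problem

$$\text{minimize }\ \|C\|_F\|Q\|_F\quad\text{subject to}\quad CAQ=I_d. \tag{1}$$

The constraint forces $r\ge d$, so our standing assumption loses nothing.

The idea is to find an orthonormal basis of $\mathbb R^d$ in which the $k$-th row of $C$ is orthogonal to the first $k-1$ left singular vectors of $A$. Making the $k$-th diagonal entry of $CAQ$ equal to one then costs at least $1/s_k$.

**Proposition 1** (Thon and Jaeger, 2015, Proposition 39) *The matrices $C^*=S_d^{-1/2}U_d^\top$ and $Q^*=(C^*A)^\dagger=V_dS_d^{-1/2}$ solve Problem (1). The minimum is $\sum_{k=1}^d 1/s_k$.*

**Proof** We have $C^*A=S_d^{1/2}V_d^\top$. Hence $(C^*A)^\dagger=V_dS_d^{-1/2}$, $C^*AQ^*=I_d$ and $\|C^*\|_F\|Q^*\|_F=\sum_{k=1}^d1/s_k$.

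Now let $C,Q$ be any pair with $CAQ=I_d$. For $k=d,d-1,\dots,1$ in turn, choose a unit vector $w_k\in\mathbb R^d$ orthogonal to the $d-1$ vectors

$$Cu_1,\dots,Cu_{k-1},\quad w_{k+1},\dots,w_d.$$

The $w_k$ form an orthonormal basis. Put $c_k=C^\top w_k$ and $q_k=Qw_k$. Since $c_k$ is orthogonal to $u_1,\dots,u_{k-1}$, we have $\|A^\top c_k\|^2=\sum_{j\ge k}s_j^2(u_j^\top c_k)^2\le s_k^2\|c_k\|^2$. Therefore

$$1=w_k^\top CAQw_k=c_k^\top Aq_k\le\|A^\top c_k\|\,\|q_k\|\le s_k\|c_k\|\,\|q_k\|. \tag{2}$$

Dividing by $s_k$ and summing gives

$$\sum_{k=1}^d\frac1{s_k}\le\sum_{k=1}^d\|c_k\|\,\|q_k\|\le\Big(\sum_{k=1}^d\|c_k\|^2\Big)^{1/2}\Big(\sum_{k=1}^d\|q_k\|^2\Big)^{1/2}=\|C\|_F\|Q\|_F. \tag{3}$$

■

This is the entire proof of the main theorem. It uses no gap between singular values, and it covers complex matrices if transposes are read as conjugate transposes.

Proposition 1 exhibits one minimizer. Asking when (2) and (3) are tight gives all of them.

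**Proposition 2** *The solutions of Problem (1) are exactly the pairs*

$$C=\lambda\,WS_d^{-1/2}\tilde U_d^\top,\qquad Q=\lambda^{-1}\tilde V_dS_d^{-1/2}W^\top,$$

*where $\lambda>0$, $W$ is an orthogonal $d\times d$ matrix, and $\tilde U_dS_d\tilde V_d^\top$ is some $d$-truncated SVD of $A$.*

**Proof** Each such pair satisfies the constraint and attains the minimum.

Conversely, let $(C,Q)$ be a solution, and construct $w_k,c_k,q_k$ as above. Then equality holds throughout (2) and (3). Put $\tilde u_k=c_k/\|c_k\|$ and $\tilde v_k=q_k/\|q_k\|$. Equality in (2) gives $A^\top\tilde u_k=s_k\tilde v_k$. It also gives $\sum_{j\ge k}s_j^2(u_j^\top c_k)^2=s_k^2\|c_k\|^2$, which places $c_k$ in the span of the $u_j$ with $s_j=s_k$. Thus $AA^\top\tilde u_k=s_k^2\tilde u_k$, that is, $A\tilde v_k=s_k\tilde u_k$.

For $i\ne k$ we have $c_i^\top Aq_k=w_i^\top w_k=0$, and so

$$0=\tilde u_i^\top A\tilde v_k=s_k\,\tilde u_i^\top\tilde u_k=s_i\,\tilde v_i^\top\tilde v_k.$$

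The $\tilde u_k$ and $\tilde v_k$ are therefore orthonormal families of singular vectors for $s_1,\dots,s_d$, and they form the factors $\tilde U_d,\tilde V_d$ of a $d$-truncated SVD.

Equality in (3) gives $\|c_k\|=\lambda^2\|q_k\|$ for some $\lambda>0$ independent of $k$. Since $\|c_k\|\|q_k\|=1/s_k$, we obtain $c_k=\lambda s_k^{-1/2}\tilde u_k$ and $q_k=\lambda^{-1}s_k^{-1/2}\tilde v_k$. This is the asserted form, with $W=(w_1,\dots,w_d)$. ■

### 2.1 Historical Remarks

The proof of Thon and Jaeger (2015, Appendix) first reduces $A$ to an invertible diagonal matrix and eliminates $Q$ by a least-norm argument. It then takes a second SVD, applies a matrix rearrangement inequality, and solves a scalar minimization problem. Much of the work lies in the rearrangement inequality, their Lemma 43, which they prove by repeatedly moving mass within a doubly stochastic matrix. Of all these steps, only the scalar one has a counterpart above, namely the Cauchy–Schwarz inequality in (3).

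Problem (1) also arises in communications, as the joint design of a precoder and a zero-forcing equalizer under a power constraint. Its solution by the SVD is known there (see Vaidyanathan et al., 2010). The customary tools for such transceiver problems are Lagrange multipliers and majorization (Palomar et al., 2003; Xing et al., 2016).

The shortest alternative known to us can be assembled from textbook results (see Horn and Johnson, 1991). The matrix $G=QC$ satisfies $GAG=G$, so its compact SVD $G=LDR^\top$ gives $R^\top AL=D^{-1}$. The interlacing theorem for singular values then yields $\operatorname{tr}D\ge\sum_{k\le d}1/s_k$, and the factorization bound for the trace norm yields $\operatorname{tr}D\le\|C\|_F\|Q\|_F$. This route still takes a second SVD, and it leaves both estimates to quoted theorems. The proof of Proposition 1 needs neither those theorems nor the second SVD.

Our ingredients are classical. Testing a matrix on a vector orthogonal to its leading singular vectors is the dimension count behind the Courant–Fischer principle. Orthonormal vectors adapted to a chain of subspaces appear in the extremum principle of Wielandt (1955); see also Bhatia (1997, Chapter III). Our basis is the orthogonal factor in a QR decomposition of $CU_d$. The simplification comes from noticing that the constraint $CAQ=I_d$ and both norms are unchanged by an orthogonal change of basis in $\mathbb R^d$, so this one basis serves for $C$ and $Q$ together. We are not aware of an earlier proof of Proposition 1 along these lines.

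## 3. Learning

We now pass from matrices to models. A $d$-dimensional SS over an alphabet $\Sigma$ is a triple $\mathcal M=(\sigma,\{\tau_z\}_{z\in\Sigma},\omega_\varepsilon)$ of a row vector, $d\times d$ matrices and a column vector. For a word $\bar z=z_1\cdots z_l$, put $\tau_{\bar z}=\tau_{z_l}\cdots\tau_{z_1}$. The *state* reached by $\bar z$ is $\omega_{\bar z}=\tau_{\bar z}\omega_\varepsilon$, and the function of $\mathcal M$ is $f_{\mathcal M}(\bar z)=\sigma\omega_{\bar z}$. Two SSs are *equivalent* if their functions agree.

### 3.1 The Learning Equations

Fix words $\bar x_1,\dots,\bar x_n$ and $\bar y_1,\dots,\bar y_m$, and let $\hat f$ be an estimate of the function to be learnt. The data are the matrices $A=[\hat f(\bar x_j\bar y_i)]_{i,j}$ and $A_z=[\hat f(\bar x_jz\bar y_i)]_{i,j}$, the column $a=[\hat f(\bar y_i)]_i$ and the row $b=[\hat f(\bar x_j)]_j$. Thon and Jaeger denote these by $\hat F^{I,J}$, $\hat F_z^{I,J}$, $\hat F^{I,0}$ and $\hat F^{0,J}$. If $CAQ$ is invertible, the learnt model $\mathcal M(C,Q)$ is given by

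$$\sigma'=bQ(CAQ)^{-1},\qquad\tau'_z=CA_zQ(CAQ)^{-1},\qquad\omega'_\varepsilon=Ca.$$

**Lemma 3** *For fixed data, the function of $\mathcal M(C,Q)$ depends only on $G=G(C,Q):=Q(CAQ)^{-1}C$. Moreover, $G(\rho C,Q\rho')=G(C,Q)$ for all invertible $\rho,\rho'\in\mathbb R^{d\times d}$.*

**Proof** Multiplying out gives

$$\omega'_{\bar z}=C(A_{z_l}G)\cdots(A_{z_1}G)a,\qquad\sigma'\omega'_{\bar z}=bG(A_{z_l}G)\cdots(A_{z_1}G)a. \tag{4}$$

The factors $\rho$ and $\rho'$ cancel in the definition of $G$. ■

With exact data, every admissible pair recovers the true system.

**Proposition 4** (Kretzschmar, 2001; Thon and Jaeger, 2015, Proposition 33) *Let $\hat f=f_{\mathcal M}$ for a $d$-dimensional SS $\mathcal M$, and let $CAQ$ be invertible. Then $\mathcal M(C,Q)$ is equivalent to $\mathcal M$, and the $j$-th columns of $CA$ and $CA_z$ are its states $\omega'_{\bar x_j}$ and $\omega'_{\bar x_jz}$.*

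**Proof** Let $\Pi$ have rows $\sigma\tau_{\bar y_i}$, and let $\Phi$ have columns $\omega_{\bar x_j}$. Then $A=\Pi\Phi$, $A_z=\Pi\tau_z\Phi$, $a=\Pi\omega_\varepsilon$ and $b=\sigma\Phi$. The square matrices $C\Pi$ and $\Phi Q$ have an invertible product, so both are invertible and $\Phi G\Pi=I_d$. Equations (4) now reduce to $\omega'_{\bar z}=C\Pi\omega_{\bar z}$ and $\sigma'\omega'_{\bar z}=\sigma\omega_{\bar z}$, which give both claims. ■

### 3.2 Relation to Spectral Methods

With estimated data, the choice of $C$ and $Q$ matters. The *spectral model* of a truncated SVD $A_d=U_dS_dV_d^\top$ is $\mathcal M(U_d^\top,V_dS_d^{-1})$. For this model $G=V_dS_d^{-1}U_d^\top=A_d^\dagger$.

**Corollary 5** *Up to equivalence, the models learnt from solutions of Problem (1) are exactly the spectral models of the $d$-truncated SVDs of $A$. If $s_d>s_{d+1}$, they are all equivalent to one another.*

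**Proof** The pairs in Proposition 2 have $G=QC=\tilde V_dS_d^{-1}\tilde U_d^\top$, so Lemma 3 gives the first claim. If $s_d>s_{d+1}$, then $U_dU_d^\top$ is the orthogonal projection onto the sum of the eigenspaces of $AA^\top$ with eigenvalue at least $s_d^2$. Hence $A_d=U_dU_d^\top A$ and its pseudoinverse do not depend on the chosen SVD. ■

### 3.3 The EC Iteration

The EC method was originally implemented by alternating updates (Zhao et al., 2009). Thon and Jaeger use the following form.

**Algorithm 1: The EC iteration**

1. Draw $C_0\in\mathbb R^{d\times m}$ at random.
2. For $t=0,1,2,\dots$, set $Q_t=(C_tA)^\dagger$ and $C_{t+1}=(AQ_t)^\dagger$.

If the distribution of $C_0$ has a density, then $C_0U_d$ is invertible with probability one, because its determinant is a nonzero polynomial in the entries of $C_0$. This is the only property of the random start that we need.

**Proposition 6** (cf. Thon and Jaeger, 2015, Proposition 38) *Let $s_d>s_{d+1}$, and let $C_0U_d$ be invertible. Then $(C_t,Q_t)$ converges to a pair $(C,Q)$ with $CAQ=I_d$ and $QC=A_d^\dagger$. In particular, $\mathcal M(C,Q)$ is equivalent to the spectral model.*

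Thon and Jaeger rely on Roweis (1998) for the limiting subspace. The appendix gives a direct proof. It uses the known observation that alternating least squares is a form of subspace iteration (Szlam et al., 2016; Oseledets et al., 2017; Aizenbud and Sober, 2019).

**Remark 7** *The limit need not itself solve Problem (1), so Proposition 6 is no substitute for Proposition 1. For $A=I_2$ and $d=2$, every invertible $C_0$ is a fixed point. The choice $C_0=\operatorname{diag}(1,2)$ has objective value $5/2$, whereas the minimum is $2$.*

## 4. Conclusion

In a suitable orthonormal basis, the $k$-th diagonal entry of the constraint $CAQ=I_d$ forces the lengths of the $k$-th row of $C$ and the $k$-th column of $Q$ to have product at least $1/s_k$. Adding these bounds proves that the truncated SVD solves the EC problem. The equality case shows that every minimizer comes from a truncated SVD, so exact minimization of the EC criterion and spectral learning produce the same models up to equivalence.

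## Appendix

**Proof** [of Proposition 6] We use the formulas $B^\dagger=B^\top(BB^\top)^{-1}$ for full row rank and $B^\dagger=(B^\top B)^{-1}B^\top$ for full column rank.

Suppose $C_tU_d$ is invertible. Then so is $C_tAV_d=C_tU_dS_d$. Hence $C_tA$ has full row rank and $C_tAQ_t=I_d$. In turn, $AQ_t$ has full column rank and $C_{t+1}AQ_t=I_d$. The two formulas give

$$Q_t=A^\top C_t^\top\rho_t,\qquad C_{t+1}=\rho'_t\,C_tAA^\top \tag{5}$$

with invertible $\rho_t,\rho'_t$. In particular $C_{t+1}U_d=\rho'_tC_tU_dS_d^2$ is invertible, so by induction all of this holds for every $t$.

Put $\gamma=(s_{d+1}/s_d)^2<1$. For $t\ge1$, the matrix $(AA^\top)^t-U_dS_d^{2t}U_d^\top$ has operator norm $s_{d+1}^{2t}$. Therefore

$$Z_t:=S_d^{-2t}(C_0U_d)^{-1}C_0(AA^\top)^t=U_d^\top+\mathcal O(\gamma^t).$$

By (5), $C_t$ equals $Z_t$ up to an invertible left factor, and $Q_t$ equals $A^\top Z_t^\top$ up to an invertible right factor. Lemma 3 gives

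$$Q_tC_t=G(Z_t,A^\top Z_t^\top),\qquad Q_tC_{t+1}=G(Z_{t+1},A^\top Z_t^\top).$$

The map $G$ is smooth near $(U_d^\top,A^\top U_d)$, since $U_d^\top AA^\top U_d=S_d^2$ is invertible, and its value there is $A_d^\dagger$. Hence

$$Q_tC_t=A_d^\dagger+\mathcal O(\gamma^t),\qquad Q_tC_{t+1}=A_d^\dagger+\mathcal O(\gamma^t). \tag{6}$$

It remains to show that the factors converge. The matrices

$$P_t=AQ_tC_{t+1}=(AQ_t)(AQ_t)^\dagger,\qquad R_t=Q_tC_tA=(C_tA)^\dagger(C_tA)$$

are orthogonal projections. From $C_tAQ_t=C_{t+1}AQ_t=I_d$ we get $C_{t+1}=C_tP_t$ and $Q_{t+1}=R_{t+1}Q_t$, so $\|C_t\|_F$ and $\|Q_t\|_F$ do not increase. The same identities give $C_t=C_tP_{t-1}$ and $Q_t=R_tQ_t$ for $t\ge1$. Thus

$$C_{t+1}-C_t=C_t(P_t-P_{t-1}),\qquad Q_{t+1}-Q_t=(R_{t+1}-R_t)Q_t.$$

By (6) these increments decay geometrically, so both sequences converge. Their limits satisfy $CAQ=I_d$ and $QC=A_d^\dagger$, and Lemma 3 gives the equivalence with the spectral model. ■
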